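# Spurious Axes and the Horseshoe Effect in the Low-rank Interaction Log-linear Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Penalizing a Poisson log-likelihood by the nuclear norm of the interaction gives a convex way to choose the axes of a contingency table. We ask when the penalty creates axes of its own, and what they look like. For large tables of fixed rank, with covariates and possibly bounded cell means, we determine the exact regularization level below which the rank is overestimated. The bivariate normal table, whose interaction has rank one, is solved in closed form. The quantile universal threshold selects too many axes once the correlation exceeds $0.2903\ldots$, a root of $\rho^4-2\rho^2+4\rho-1$. Beyond correlation $1/2$, so does every consistent choice of the regularization parameter. In an explicit range of parameters, a spurious axis is correlated with the square of the true one, which is the horseshoe effect. We also show that, in distance models of any rank, sufficiently strong interactions force overestimation.

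*Keywords: count data, nuclear norm, rank selection, quantile universal threshold, Guttman effect, phase transition*

## 1 Introduction

Tables of counts, such as abundances of species across sites, are often summarized by a few latent axes, each of which is then given a scientific meaning. It matters whether an axis comes from the data or from the method. Let $Y=(y_{ij})$ be an $m_1\times m_2$ table of independent Poisson variables with means $\exp(\bar x_{ij})$. The row-column association model assumes
$$\bar x_{ij}=\bar\alpha_i+\bar\beta_j+\bar\Theta_{ij},\qquad \mathrm{rk}(\bar\Theta)=K.\tag{1.1}$$

A classical argument in its favour comes from the bivariate normal law with correlation $\rho$. Its density with respect to the product of its margins is
$$w_\rho(x,y)=\frac1{\sqrt{1-\rho^2}}\exp\Big\{\frac{2\rho xy-\rho^2(x^2+y^2)}{2(1-\rho^2)}\Big\}=\sum_{k\ge0}\rho^kh_k(x)h_k(y),\tag{1.2}$$
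where the $h_k$ are the orthonormal Hermite polynomials (Mehler's formula). Correspondence analysis finds every term of the series (Lancaster, 1957). Its second axis is thus a quadratic function of the first, and the biplot shows a horseshoe. Model (1.1) works on the logarithmic scale and needs a single axis (Goodman, 1981).

Robin et al. (2017) introduced GAMMIT, which replaces the rank constraint by a nuclear norm penalty, tuned with the quantile universal threshold (QUT) of Giacobino et al. (2017). They report two empirical facts. In simulations, strong interactions lead to too large a rank. On mortality data, the penalized biplot shows a horseshoe. This suggests a question: *can the penalty bring back the axes that the logarithm removes?*

In this paper, we show that it can, and we determine when. Formula (1.2) indicates why. Shrinking $\rho$ to $\rho'$ leaves a residual with singular values $\rho^k-\rho'^k$, and the quadratic term exceeds the linear one as soon as $\rho+\rho'>1$. With noise, the spurious axis enters earlier.

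We define a critical regularization level in Section 2. In Section 3 we prove that it separates correct rank selection from overestimation, and we locate the spurious axes. Section 4 gives the limit of QUT. Section 5 treats the bivariate normal table and distance models.

Related guarantees for GAMMIT and its later version bound the estimation error (Robin et al., 2017, 2019). The closest work on rank selection is Bach (2008), who treats least squares in fixed dimension. He introduces a matrix $\Lambda$ such that $\|\Lambda\|<1$ is sufficient, and $\|\Lambda\|\le1$ necessary, for consistent rank selection. Vaiter et al. (2018) extend this to partly smooth penalties, and Lee et al. (2015) give sufficient conditions in high-dimensional regression. These results do not locate the critical level, so they cannot decide whether a rule such as QUT succeeds when $\|\Lambda\|<1$. We use the primal-dual witness idea of Wainwright (2009), and we compare the convex solution with a fixed-rank one as in Chen et al. (2020). In inverse optimal transport, where the features are known and finite in number, Dupuy et al. (2019) use a nuclear norm penalty and Andrade et al. (2024) analyze dual certificates for Gaussian margins. Landa et al. (2022) estimate the rank of the matrix of means rather than that of its logarithm. Our transition is of the type discovered by Baik et al. (2005). We compute it with the general theory of Bandeira et al. (2024) and Brailovskaya and van Handel (2024), following the former in deriving outliers from the formula of Lehner (1999).

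## 2 Method

We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_{\max}$ for the operator, Frobenius, nuclear and entrywise maximum norms, and $\circ$ for the entrywise product. Set $n=\sqrt{m_1m_2}$, $d=m_1+m_2$ and $\breve A=\begin{pmatrix}0&A\\A^T&0\end{pmatrix}$. Limits are taken along a sequence of tables with $n\to\infty$.

Let $\Pi_1,\Pi_2$ be the orthogonal projectors on the spans of the known covariates in $\mathbb R^{m_1}$ and $\mathbb R^{m_2}$. The interaction of a matrix $X$ is $\mathcal T(X)=(I-\Pi_1)X(I-\Pi_2)$. In model (1.1), both spans consist of the constant vectors. Given a box $\mathcal K=[\underline\gamma,\bar\gamma]^{m_1\times m_2}$, the GAMMIT estimator is
$$\hat X_\lambda=\operatorname*{argmin}_{X\in\mathcal K}\ \frac1{n^2}\sum_{i,j}(e^{x_{ij}}-y_{ij}x_{ij})+\lambda\|\mathcal T(X)\|_*,\qquad\hat\Theta_\lambda=\mathcal T(\hat X_\lambda).\tag{2.1}$$

Let $\bar\Theta=\mathcal T(\bar X)=U\bar DV^T$ be a singular value decomposition of rank $K\ge1$. Put $P_1=\Pi_1+UU^T$, $P_2=\Pi_2+VV^T$ and $Q_l=I-P_l$, and let $\mathcal U_l$ be the range of $P_l$. We make two assumptions, with a fixed constant $B$.

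**H 1.** *The ratio $m_1/m_2$ lies in $[1/B,B]$. There is $t=t_n\ge1/B$ such that $t/B\le e^{\underline\gamma}\le e^{\bar\gamma}\le Bt$. The box $\mathcal K$ contains every $X$ with $\|X-\bar X\|_{\max}\le1/B$.*

**H 2.** *The diagonal entries of $P_1$ and $P_2$ are at most $B/n$, and $\sigma_K(\bar\Theta)\ge n/B$.*

Thus $t$ is the order of the cell means, and it may stay bounded. Under H 2, the covariates and the true axes are spread over the table. We use the normalized quantities
$$W=\exp(\bar X)/t,\quad S=W/n,\quad s=\sqrt{nt},\quad Z=(Y-\exp(\bar X))/s,\quad c=n^2\lambda/s,$$
where the exponential is entrywise. Note that $\mathrm{Var}(Z_{ij})=S_{ij}$.

The critical level has two ingredients. The first describes the effect of shrinkage. Let $\mathcal P(A)=A-Q_1AQ_2$, and let $\mathcal M$ be the range of this orthogonal projector. Let $\mathcal L(A)$ be the unique $D\in\mathcal M$ with $\mathcal P(W\circ D)=\mathcal P(A)$, and define
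$$\mathcal R(A)=A-W\circ\mathcal L(A),\qquad\Lambda=-\mathcal R(UV^T).\tag{2.2}$$
This is the analogue of Bach's matrix. Here the weights $W$ depend on the interaction itself.

The second ingredient describes the noise that remains once the scores are fitted. For $g\in[0,\infty)^d$, let $\Sigma[g]$ be the symmetric $d\times d$ matrix of the quadratic form
$$(u,v)\mapsto\sum_jg_{m_1+j}\min_{u'\in\mathcal U_1}\sum_iS_{ij}(u_i-u_i')^2+\sum_ig_i\min_{v'\in\mathcal U_2}\sum_jS_{ij}(v_j-v_j')^2.\tag{2.3}$$
It is linear in $g$, and $0\preceq\Sigma[g]\preceq\mathrm{Diag}(\breve Sg)$. Define
$$\psi(A)=\inf_{g\in(0,\infty)^d}\max\Big\{\max_k\big(1/g_k+(\breve Sg)_k\big),\ \lambda_{\max}(\breve A+\Sigma[g])\Big\}.\tag{2.4}$$
The number $\omega(S)=\psi(0)=\inf_g\max_k(1/g_k+(\breve Sg)_k)$ depends only on $S$. Under H 1 it is bounded away from zero and infinity.

The function $\psi$ is 1-Lipschitz for the operator norm. Hence, when $\|A\|<1$, the equation $\psi(cA)=c$ has a unique solution $c_\star(A)$, and
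$$\omega(S)\le c_\star(A)\le\omega(S)/(1-\|A\|).\tag{2.5}$$
The critical level is $c_\star(\Lambda)$.

## 3 Statistical guarantees

Our first result holds simultaneously along the regularization path, so it applies to any data-driven choice of $\lambda$.

**Theorem 3.1.** *Assume H 1 and H 2, and fix $\delta>0$. There are $\delta_0,\delta_1>0$, depending only on $B$ and $\delta$, such that the following statements hold with probability tending to one.*

*(i) If $\|\Lambda\|\le1-\delta$, then*
$$\mathrm{rk}(\hat\Theta_\lambda)>K\ \text{ for all }0<c\le c_\star(\Lambda)-\delta,\qquad\mathrm{rk}(\hat\Theta_\lambda)=K\ \text{ for all }c_\star(\Lambda)+\delta\le c\le\delta_0s.$$

*(ii) If $\|\Lambda\|\ge1+\delta$, then $\mathrm{rk}(\hat\Theta_\lambda)>K$ for all $0<c\le\delta_0s$.*

*(iii) For all $c\ge\delta_0s$, we have $\|\hat X_\lambda-\bar X\|_F^2/(m_1m_2)\ge\delta_1$.*

*Proof.* See Appendix A. □

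We call a choice of $\lambda$ consistent if the error in (iii) tends to zero in probability. In case (ii), every consistent choice overestimates the rank.

Our second result describes the additional axes. Let $\hat\Theta_\lambda^{\rm sp}$ be what remains of $\hat\Theta_\lambda$ after its $K$ leading singular components are removed. Informally, if deleting a part of $\Lambda$ would restore correct selection, then the spurious axes are aligned with that part.

**Theorem 3.2.** *Assume H 1 and H 2, and fix $\delta>0$. Let $\Lambda'$ be deterministic, with $\|\Lambda'\|_F=O(1)$ and $\|\Lambda'\|\le1-\delta$. There are constants $\delta_0,\delta_1,C>0$ such that, with probability tending to one, for all $c_\star(\Lambda')+\delta\le c\le\delta_0s$,*
$$\langle\Lambda-\Lambda',\hat\Theta^{\rm sp}_\lambda\rangle\ge\delta_1\|\hat\Theta^{\rm sp}_\lambda\|_*\qquad\text{and}\qquad\|\hat\Theta^{\rm sp}_\lambda\|_*\le Ccn/s.$$

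*Proof.* See Appendix B. □

## 4 Choice of $\lambda$

In model (1.1), QUT is computed from the independence fit $\hat\mu_{ij}=y_{i+}y_{+j}/y_{++}$, where $+$ denotes summation over an index. Given $Y$, draw a Poisson table $Y^*$ with means $\hat\mu$. For a fixed $\varepsilon\in(0,1)$, the value $\lambda_{\rm QUT}$ is the conditional $(1-\varepsilon)$-quantile of $n^{-2}\|\mathcal T(Y^*-\hat\mu)\|$.

**Proposition 1.** *In model (1.1) and under H 1,*
$$n^2\lambda_{\rm QUT}/s=\omega(S^0)+o_P(1),\qquad S^0_{ij}=S_{i+}S_{+j}/S_{++}.$$

*Proof.* See Appendix C. □

Away from the boundary cases, QUT therefore selects the true rank if and only if $\|\Lambda\|<1$ and $\omega(S^0)>c_\star(\Lambda)$. Neither condition involves $\varepsilon$ or $t$. When QUT fails, collecting more counts with the same cell proportions does not repair it.

## 5 Examples

### 5.1 The bivariate normal table

Fix $0<\rho<1$ and $L>0$. Divide $[-L,L]$ into $n$ intervals of equal standard normal mass, with midpoints $x_1,\dots,x_n$. Consider the $n\times n$ table with $\mathbb E[y_{ij}]=t\,w_\rho(x_i,x_j)$, where $t$ is bounded below, and any box satisfying H 1. The truncation at $L$ serves only to satisfy our assumptions. This table follows model (1.1) with $K=1$.

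Let $\mathbf h_k=(h_k(x_i)/\sqrt n)_{i\le n}$ and $\nu_k=1-\rho^{2k}-k\rho^{2k-2}(1-\rho^2)$. For $\rho<1/2$, define
$$\gamma_\rho=\min\Big\{\frac12,\frac{1-2\rho}{(1-\rho^2)^2}\Big\},\qquad a_\star(\rho)=\frac1{2\sqrt{\gamma_\rho(1-\gamma_\rho)}},\tag{5.1}$$
and set $a_\star(\rho)=\infty$ for $\rho>1/2$. We have $a_\star(\rho)>1$ exactly when $\rho>\rho_0$, where $\rho_0=0.2903\ldots$ is the root in $(0,1)$ of $\rho^4-2\rho^2+4\rho-1$.

**Theorem 5.1.** *Let $\rho\ne1/2$, $a>0$ and $\lambda=a\lambda_{\rm QUT}$. For every sufficiently large fixed $L$, the following statements hold with probability tending to one.*

*(i) The rank of $\hat\Theta_\lambda$ is one if $a>a_\star(\rho)$, and at least two if $a<a_\star(\rho)$. In particular, QUT overestimates the rank when $\rho>\rho_0$.*

*(ii) If $\rho>1/2$, any consistent choice of the regularization parameter gives rank at least two.*

*(iii) Suppose $1<a<a_\star(\rho)$. Put $\gamma=(1-\sqrt{1-a^{-2}})/2$ and consider the finite set $\mathcal G=\{k\ge2:k\rho^{k-1}+\gamma\nu_k\ge1\}$. Then $\hat\Theta^{\rm sp}_\lambda$ has a nonzero singular component, with unit vectors $\hat u,\hat v$, such that*
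$$\max_{k\in\mathcal G}\ \langle\hat u,\mathbf h_k\rangle\langle\hat v,\mathbf h_k\rangle\ge\delta$$
*for a constant $\delta>0$ independent of $n$. If $3\rho^2+\gamma<1$, then $\mathcal G=\{2\}$.*

*Proof.* See Appendix D. □

Since $h_2(x)=(x^2-1)/\sqrt2$, the last case is the horseshoe. It covers all $\rho_0<\rho\le1/\sqrt6$ with $1<a<a_\star(\rho)$.

Table 1 compares (5.1) with the upper bound in (2.5), which is what a triangle inequality between noise and shrinkage gives. The usual outlier threshold for independent noise (Benaych-Georges and Nadakuditi, 2012) would also give the wrong answer, namely $\rho_0=1/4$. It ignores the noise absorbed by the fitted scores.

| $\rho$ | 0.25 | 0.35 | 0.40 | 0.45 | 0.49 |
|---|---|---|---|---|---|
| exact factor $a_\star(\rho)$ | 1 | 1.03 | 1.11 | 1.37 | 2.73 |
| bound $1/(1-2\rho)$ | 2 | 3.33 | 5 | 10 | 50 |

Table 1: Critical inflation of $\lambda_{\rm QUT}$ for the bivariate normal table, computed from (5.1).

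### 5.2 Strong interactions

Overestimation does not rely on normality. Biplots are read through the distance form of (1.1),
$$\bar x_{ij}=\log t+\tilde\alpha_i+\tilde\beta_j-\theta|p_i-q_j|^2/2,\qquad p_i,q_j\in[0,1]^K,\tag{5.2}$$
where $\theta>0$ measures the strength of the interaction.

**Theorem 5.2.** *In model (5.2), assume that $m_1\asymp m_2$ and that $\tilde\alpha_i,\tilde\beta_j$ are bounded uniformly in $n$ and $\theta$. Assume that the empirical laws of $(p_i)$ and $(q_j)$ converge to laws with positive densities on $[0,1]^K$. Then*
$$\lim_{\theta\to\infty}\liminf_{n\to\infty}\|\Lambda\|=\infty.$$
*Hence, for every sufficiently large fixed $\theta$ and under H 1, any consistent choice of $\lambda$ overestimates the rank with probability tending to one.*

*Proof.* See Appendix E. □

## 6 Discussion

We have found the regularization level at which GAMMIT starts to add axes, and shown that it can produce a horseshoe from an exactly one-dimensional interaction. This does not mean that the horseshoe in the mortality data is an artifact. It means that a curved second axis is not, by itself, evidence of a second dimension. In the range covered by Theorem 3.2 with $c=O(1)$, the spurious singular values are $O(\sqrt{n/t})$ while the true ones are at least of order $n$. A second thresholding step therefore separates them.

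Several questions remain. We do not determine the number of spurious axes or the limits of their singular values. We also leave out the critical window, which contains the uninflated choice $a=1$ when $\rho\le\rho_0$. Finally, our results are asymptotic, and their accuracy for small tables has yet to be assessed.

## A Proof of Theorem 3.1

We first compute the norm of a linearized residual. We then show that this norm decides the rank of (2.1). In this appendix, $C$ denotes constants depending only on $B$.

Let $\mathsf U,\mathsf V$ be orthonormal bases of $\mathcal U_1,\mathcal U_2$, with rows $\mathsf u_i,\mathsf v_j$. By H 2, these rows have norm at most $\sqrt{B/n}$. Consequently, matrices in $\mathcal M$ have bounded rank, the entries of $P_l$ are $O(1/n)$, and $P_l,Q_l$ are bounded on $\ell_\infty$.

**Lemma A.1.** *For every $A$, we have $\|\mathcal LA\|_F\le C\|\mathcal PA\|\le C\|A\|$ and*
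$$\|\mathcal LA\|_{\max}\le C\|\mathcal PA\|_{\max}\le C\min\{\|A\|_{\max},\,n^{-1/2}\|A\|\}.$$
*In particular, $\|\Lambda\|_F\le C$.*

*Proof.* Let $D=\mathcal LA$. Then $\|D\|_F^2/B\le\langle D,W\circ D\rangle=\langle D,\mathcal PA\rangle$, which gives the first bound. Write $D=a\mathsf V^T+\mathsf Ub^T$ with $a=D\mathsf V$ and $b=Q_2D^T\mathsf U$. Row $i$ of the identity $(W\circ D)\mathsf V=(\mathcal PA)\mathsf V$ reads
$$\Big(\sum_jW_{ij}\mathsf v_j\mathsf v_j^T\Big)a_i=\sum_j(\mathcal PA)_{ij}\mathsf v_j-\sum_jW_{ij}(\mathsf u_i^Tb_j)\mathsf v_j.$$
The matrix on the left is at least $I/B$. Therefore
$$|a_i|\le C\sqrt n\|\mathcal PA\|_{\max}+Cn^{-1/2}\|D\|_F\le C\sqrt n\|\mathcal PA\|_{\max}.$$
The column equations give the same bound for $|b_j|$, and the bound on $\|D\|_{\max}$ follows. The bounds on $\|\mathcal PA\|_{\max}$ follow from $\mathcal PA=P_1A+Q_1AP_2$. □

We use the following known result. It combines spectrum universality in the unbounded case (Brailovskaya and van Handel, 2024), Corollary 2.3 of Bandeira et al. (2024), and Lehner's formula, stated as equation (1.6) in the latter paper.

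**Fact.** *Let $G$ be a sum of independent centered real symmetric $d\times d$ matrices $G_k$, and let $A_0$ be deterministic and symmetric. Suppose that the covariance matrix of the entries of $G$ has norm $O(1/d)$, and that $\mathbb E\max_k\|G_k\|^2=O(d^{-1}\log^2d)$. With $\mathcal S(M)=\mathbb E[GMG]$,*
$$\lambda_{\max}(A_0+G)=\inf_{M\succ0}\lambda_{\max}\big(A_0+M^{-1}+\mathcal S(M)\big)+o_P(1).\tag{A.1}$$

By convexity and invariance under complex conjugation, the infimum may be restricted to real $M$.

**Lemma A.2.** *If $A$ is deterministic and $\|A\|_F=O(1)$, then $\|\mathcal RZ+A\|=\psi(A)+o_P(1)$. Moreover, under H 1 alone, $\|Z\|=\omega(S)+o_P(1)$.*

*Proof. Step 1: separate fits for rows and columns.* Define
$$F^r_{ij}=W_{ij}\mathsf v_j^T\Big(\sum_lW_{il}\mathsf v_l\mathsf v_l^T\Big)^{-1}\sum_lZ_{il}\mathsf v_l.$$
Define $F^c$ in the same way from the columns and $\mathsf U$, and set $Z^\circ=Z-F^r-F^c$. The rows of $F^r$ are independent and centered, and so are the columns of $F^c$. All their entries have variance $O(n^{-2})$. Hence, for deterministic $u,v$ of norm at most one,
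$$\mathbb E|(F^r)^Tu|^2+\mathbb E|F^cv|^2\le C/n.\tag{A.2}$$
We have $Z^\circ\mathsf V=-F^c\mathsf V$ and $(Z^\circ)^T\mathsf U=-(F^r)^T\mathsf U$, so $\mathbb E\|\mathcal PZ^\circ\|_F^2\le C/n$. Both fits lie in $W\circ\mathcal M$, which is the kernel of $\mathcal R$. Thus $\mathcal RZ=Z^\circ-W\circ\mathcal LZ^\circ$, and Lemma A.1 gives $\|\mathcal RZ-Z^\circ\|_F=o_P(1)$.

The linear map $Z\mapsto Z^\circ$ is bounded for the Frobenius norm. The variables $\sqrt nZ_{ij}$ are independent and uniformly subexponential. So (A.1) applies to $G=\breve Z^\circ$ and $A_0=\breve A$. Let $\ell$ denote the infimum there. It remains to show that $\ell=\psi(A)+o(1)$.

*Step 2: the covariance map.* For positive definite $M$ with diagonal $g$, we claim that
$$\|\mathcal S(M)-\Sigma[g]\|\le Cn^{-1/2}\|M\|.\tag{A.3}$$
Fix a unit vector $(u,v)$. By (A.2), its image under $G$ is within $Cn^{-1/2}$, in $L^2$ norm, of
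$$\zeta=\big((Z-F^r)v,\ (Z-F^c)^Tu\big).$$
Let $v^{(i)}$ and $u^{(j)}$ be the residuals of the weighted regressions in (2.3). Then $\zeta_i=\sum_jZ_{ij}v_j^{(i)}$ and $\zeta_{m_1+j}=\sum_iZ_{ij}u_i^{(j)}$. It follows that $\mathbb E|\zeta|^2\le C$ and that $\sum_kg_k\mathrm{Var}(\zeta_k)$ is exactly the form (2.3).

The only other nonzero covariances are $\mathrm{Cov}(\zeta_i,\zeta_{m_1+j})=S_{ij}u_i^{(j)}v_j^{(i)}$. They are bounded by $Cn^{-1}(|u_i|+n^{-1/2})(|v_j|+n^{-1/2})$, so they form a matrix of Frobenius norm $O(1/n)$. Their contribution to $\mathbb E[\zeta^TM\zeta]$ is at most $C\|M\|_F/n$. This proves (A.3).

We also need $\Gamma[g]=\mathrm{Diag}(\breve Sg)-\Sigma[g]$. Its first diagonal block is $\sum_jg_{m_1+j}S_j\mathsf U(\mathsf U^TS_j\mathsf U)^{-1}\mathsf U^TS_j$, where $S_j=\mathrm{Diag}(S_{\cdot j})$, and the second is similar. Therefore
$$\|\Gamma[g]\|_{\max}\le C\|g\|_\infty/n.\tag{A.4}$$

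*Step 3: lower bound.* Fix $\beta>0$, and suppose $\breve A+M^{-1}+\mathcal S(M)\preceq zI$. Let $M'=(M^{-1}+\beta I)^{-1}$, with diagonal $g$. Since $M'\preceq M$ and $\|M'\|\le1/\beta$, (A.3) gives
$$\breve A+M'^{-1}+\Sigma[g]\preceq(z+\beta+o(1))I.$$
Dropping $M'^{-1}$ bounds the second term in (2.4). Taking diagonal entries bounds the first, by (A.4) and $(M'^{-1})_{kk}\ge1/g_k$. Hence $\psi(A)\le\ell+\beta+o(1)$.

*Step 4: upper bound.* Take $g$ at which the maximum in (2.4) equals $z$, and put $g'_k=\min(g_k,1/\beta)$. Define
$$M=\big((z+\beta)I-\breve A-\Sigma[g']\big)^{-1},\qquad M_0=\big((z+\beta)I-\mathrm{Diag}(\breve Sg')\big)^{-1}.$$
Both are positive definite with norm at most $1/\beta$, and $M_0\preceq\mathrm{Diag}(g')$. The resolvent identity and (A.4) give $\|M-M_0\|_F=O(1)$. The diagonal of $M$ is therefore at most $g'+r$, where $r\ge0$ and $\|r\|_1=O(\sqrt n)$.

Since $\|\Sigma[r]\|\le B\|r\|_1/n$, (A.3) yields $\mathcal S(M)\preceq\Sigma[g']+o(1)I$. Inserting $M$ in (A.1) gives $\ell\le z+\beta+o(1)$, uniformly in $g$. As $\beta$ is arbitrary, the first assertion follows.

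For the second assertion, repeat Steps 2–4 with $A=0$, $F^r=F^c=0$ and $\Sigma[g]=\mathrm{Diag}(\breve Sg)$. □

By Lemma A.2 and Bernstein's inequality, the event
$$\Omega=\{\|Z\|\le C,\ \|\mathcal PZ\|_{\max}\le n^{-1}\log n\}$$
has probability tending to one. We work on $\Omega$, with $n$ large. Set
$$\tau=cn/s,\qquad\Xi=(n/s)Z,\qquad\eta=(c+\log n)/s.$$
The estimator minimizes $f(X)=t^{-1}\sum_{i,j}(e^{x_{ij}}-y_{ij}x_{ij})+\tau\|\mathcal T(X)\|_*$ over $\mathcal K$. We write $\mathrm{sgn}(\Theta)$ for the matrix obtained by replacing the positive singular values of $\Theta$ by one.

**Lemma A.3.** *Suppose $\eta$ is smaller than a suitable constant. There is $\tilde X$ with $\|\tilde X-\bar X\|_{\max}\le C\eta$, whose interaction $\tilde\Theta$ has rank $K$ and satisfies $\sigma_K(\tilde\Theta)\ge n/(2B)$, with the following property. Let $\tilde Q_1,\tilde Q_2$ be defined from $\tilde\Theta$ as $Q_1,Q_2$ are from $\bar\Theta$. Then $N=(Y-\exp\tilde X)/t-\tau\,\mathrm{sgn}(\tilde\Theta)$ satisfies*
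$$N=\tilde Q_1N\tilde Q_2,\qquad\|N\|\le C\eta n,\qquad\|N-(n/s)(\mathcal RZ+c\Lambda)\|\le C\eta^2n.\tag{A.5}$$

*Proof.* Let $\eta\le r_1\le r_2$ be small, and consider $M\in\mathcal M$ with $\|M\|_F\le r_1n$ and $\|M\|_{\max}\le r_2$. Put
$$\bar D_M=\bar D+U^TMV,\qquad X_M=\bar X+M+Q_1MV\bar D_M^{-1}U^TMQ_2.$$
We have $\|\bar D_M^{-1}\|\le C/n$, so the last term has entries $O(r_2^2)$. Expanding the product shows that
$$\mathcal T(X_M)=(U+Q_1MV\bar D_M^{-1})\,\bar D_M\,(V+Q_2M^TU\bar D_M^{-T})^T.$$
This matrix has rank $K$, and its $K$th singular value is at least $n/(2B)$ by Weyl's inequality.

The corrections to $U$ and $V$ have entries $O(r_2/\sqrt n)$ and Frobenius norm $O(r_1)$. The associated projectors therefore differ from $P_1,P_2$ by $O(r_2/n)$ entrywise, and by $O(r_1)$ in operator norm. If $\mathcal P_M$ denotes the analogue of $\mathcal P$ at $X_M$, we obtain
$$\|(\mathcal P_M-\mathcal P)A\|_{\max}\le Cr_2\|A\|_{\max},\qquad\|(\mathcal P_M-\mathcal P)A\|\le Cr_1\|A\|.\tag{A.6}$$

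The matrix $E_M=\mathrm{sgn}(\mathcal T(X_M))$ likewise has entries $O(1/n)$. For two matrices $A,A'$ of rank $K$ with signs $E,E'$,
$$\langle E-E',A-A'\rangle\ge\langle E-E',A\rangle\ge\tfrac12\sigma_K(A)\|E-E'\|_F^2.$$
Hence $E_M$ is continuous in $M$, and $\|E_M-UV^T\|_F\le Cr_2$. Taylor's formula gives
$$N_M:=(Y-\exp X_M)/t-\tau E_M=\Xi-W\circ M-\tau E_M-R_M,\qquad\|R_M\|_{\max}\le Cr_2^2.$$

Consider the continuous map $\phi(M)=M+\mathcal L\mathcal P_MN_M$. Since $\mathcal L(W\circ M)=M$ and $\mathcal L\mathcal P=\mathcal L$,
$$\phi(M)=\mathcal L(\Xi-\tau E_M-R_M)+\mathcal L(\mathcal P_M-\mathcal P)\Xi+\mathcal L(\mathcal P_M-\mathcal P)(N_M-\Xi).$$
Apply Lemma A.1, using the operator norm in (A.6) for the second term and the maximum norm for the third. Since $\sqrt n/s\le\sqrt B$, there is $C_1\ge1$ such that
$$\|\phi(M)\|_F/n\le C_1(\eta+r_2^2),\qquad\|\phi(M)\|_{\max}\le C_1(r_1+r_2^2).$$
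Choose $r_1=2C_1\eta$ and $r_2=2C_1r_1$. For small $\eta$ we have $r_2^2\le\eta$, so Brouwer's theorem gives a fixed point $M$. Take $\tilde X=X_M$ and $N=N_M$.

The matrix $A=\mathcal P_MN$ satisfies $\mathcal PA=0$. Thus $A=(\mathcal P_M-\mathcal P)A$, and (A.6) forces $A=0$. This is the first claim in (A.5), and the second follows from the expansion of $N_M$. Next, $\|\mathcal PN\|=\|(\mathcal P-\mathcal P_M)N\|\le C\eta^2n$, so $\|N-\mathcal RN\|_F\le C\eta^2n$ by Lemma A.1. Finally,
$$\mathcal RN=\mathcal R\Xi+\tau\Lambda-\mathcal R\big(\tau(E_M-UV^T)+R_M\big),$$
and the last term has Frobenius norm $O(\eta^2n)$. □

**Lemma A.4.** *Suppose $\eta$ is smaller than a suitable constant. If $\|N\|\le\tau$, then $\hat X_\lambda=\tilde X$. If $\|N\|>\tau$, then $\mathrm{rk}(\hat\Theta_\lambda)>K$.*

*Proof.* Put $H=\hat X_\lambda-\tilde X$ and $H_\perp=\tilde Q_1H\tilde Q_2=\tilde Q_1\hat\Theta_\lambda\tilde Q_2$. The smooth part of $f$ is $B^{-1}$-strongly convex on $\mathcal K$. The subgradient inequality gives
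$$\|\hat\Theta_\lambda\|_*\ge\|\tilde\Theta\|_*+\langle\mathrm{sgn}(\tilde\Theta),H\rangle+\|H_\perp\|_*.$$
Since $\tilde X$ is interior to $\mathcal K$, we have $f(\hat X_\lambda)\le f(\tilde X)$, and therefore
$$\|H\|_F^2/(2B)\le\langle N,H_\perp\rangle-\tau\|H_\perp\|_*.\tag{A.7}$$
This proves the first assertion.

Suppose $\|N\|>\tau$, and let $(u,v)$ be a leading singular pair of $N$. The derivative of $f$ at $\tilde X$ in the direction $uv^T$ is $\tau-\|N\|<0$. So $H\ne0$, and $H_\perp\ne0$ by (A.7).

Every $\Theta$ in the range of $\mathcal T$ with rank at most $K$ satisfies
$$\|\tilde Q_1\Theta\tilde Q_2\|_*\le C\|\Theta-\tilde\Theta\|_F^2/n.$$
Indeed, if $\|\Theta-\tilde\Theta\|\ge\sigma_K(\tilde\Theta)/2$, it suffices to bound the left side by $\sqrt K\|\Theta-\tilde\Theta\|_F$. Otherwise, write $\Theta$ in the singular bases of $\tilde\Theta$. Then $\|\Theta_{11}^{-1}\|\le C/n$, and the rank condition gives $\Theta_{22}=\Theta_{21}\Theta_{11}^{-1}\Theta_{12}$.

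Apply this to $\Theta=\hat\Theta_\lambda-\hat\Theta_\lambda^{\rm sp}$. As a best rank-$K$ approximation of $\hat\Theta_\lambda$, it lies within $2\|H\|_F$ of $\tilde\Theta$. With (A.7) and $\|N\|\le C\eta n$, we get
$$\|H_\perp-\tilde Q_1\hat\Theta_\lambda^{\rm sp}\tilde Q_2\|_*\le C\|H\|_F^2/n\le C\eta\|H_\perp\|_*.\tag{A.8}$$
For $C\eta<1$, this implies $\hat\Theta_\lambda^{\rm sp}\ne0$. □

We can now prove the theorem. Let $b(c)=\|\mathcal RZ+c\Lambda\|$. For $c\le\delta_0s$, (A.5) gives
$$\big|(s/n)\|N\|-b(c)\big|\le C\delta_0c+o(1).\tag{A.9}$$
By Lemma A.4, it suffices to compare $b(c)$ with $c$ up to this error.

(i) Write $c_\star=c_\star(\Lambda)$, which is bounded by (2.5). Lemma A.2 gives $b(c_\star)=c_\star+o_P(1)$, and $b$ is $(1-\delta)$-Lipschitz. Therefore $b(c)\le c-\delta(c-c_\star)+o_P(1)$ for all $c\ge c_\star$, and the reverse inequality holds for all $c\le c_\star$. When $|c-c_\star|\ge\delta$ and $\delta_0$ is small, this margin exceeds the error in (A.9).

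(ii) Testing against a leading singular pair of $\Lambda$ gives $b(c)\ge(1+\delta)c-o_P(1)$, because the noise term has variance $O(1/n)$. For $c\le\omega(S)/(2+2\|\Lambda\|)$, we use instead $b(c)\ge b(0)-c\|\Lambda\|\ge c+\omega(S)/2-o_P(1)$.

(iii) Here $\tau\ge\delta_0n$, and $\|\Xi\|\le\tau/4$ for large $n$. For a small constant $\beta>0$, the matrix $X'=\bar X-\beta nUV^T$ belongs to $\mathcal K$, and
$$f(X')-f(\bar X)\le\beta nK\big(B\beta n/2+\|\Xi\|-\tau\big)\le-\beta n\tau/2.$$
With $\Delta=\hat X_\lambda-\bar X$, convexity gives
$$f(\hat X_\lambda)-f(\bar X)\ge\langle\tau UV^T-\Xi,\Delta\rangle+\tau\|Q_1\Delta Q_2\|_*\ge-2\tau\|\mathcal P\Delta\|_*\ge-C\tau\|\Delta\|_F.$$
Hence $\|\Delta\|_F\ge\beta n/(2C)$. □

## B Proof of Theorem 3.2

Apply the argument for Theorem 3.1(i) to $\Lambda'$, and use (A.5). There is $\delta'>0$ such that, for small $\delta_0$ and with probability tending to one,
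$$\|N-\tau(\Lambda-\Lambda')\|\le(1-\delta')\tau$$
throughout the stated range of $c$. Then (A.7) gives
$$\|H\|_F^2/(2B)+\delta'\tau\|H_\perp\|_*\le\tau\langle\Lambda-\Lambda',H_\perp\rangle\le C\tau\|H\|_F.\tag{B.1}$$
In particular, $\|H\|_F$ and $\|H_\perp\|_*$ are $O(\tau)$.

Let $\hat Q_1,\hat Q_2$ be defined from the $K$ leading components of $\hat\Theta_\lambda$. These components sum to a matrix within $2\|H\|_F$ of $\tilde\Theta$, so
$$\|\hat Q_l-\tilde Q_l\|\le2\|H\|_F/\sigma_K(\tilde\Theta)\le C\eta.$$
Since $\hat\Theta_\lambda^{\rm sp}=\hat Q_1\hat\Theta_\lambda^{\rm sp}\hat Q_2$, this and (A.8) imply $\|\hat\Theta_\lambda^{\rm sp}-H_\perp\|_*\le C\eta\|H_\perp\|_*$. For small $\delta_0$, both conclusions now follow from (B.1). □

## C Proof of Proposition 1

We first show that $\|\mathcal T(Z)\|=\omega(S)+o_P(1)$ for any sequence of means that are uniformly of order $t$. The upper bound follows from $\|\mathcal T(Z)\|\le\|Z\|$ and Lemma A.2.

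For the lower bound, apply (A.1) to the dilation of $\mathcal T(Z)$. Each row and column of $Z-\mathcal T(Z)$ has expected squared norm $O(1/n)$. So if $M$ has diagonal $g$, then $\mathcal S(M)_{kk}=(\breve Sg)_k+O(n^{-1/2}\|M\|)$. The argument on diagonal entries in Step 3 of Lemma A.2 gives the lower bound.

By Bernstein's inequality for the margins, $\hat\mu_{ij}/s^2=S^0_{ij}(1+o_P(1))$ uniformly in $i,j$. The function $\omega$ is entrywise increasing and satisfies $\omega(\beta S)=\sqrt\beta\,\omega(S)$. Hence $\omega(\hat\mu/s^2)=\omega(S^0)+o_P(1)$. The convergence above holds along every admissible sequence of means, so it is uniform over them. We may thus apply it conditionally on $Y$, and the conditional quantile has the stated limit. □

## D Proof of Theorem 5.1

In this appendix, limits are taken as $n\to\infty$ and then $L\to\infty$, and $C$ depends only on $\rho$. Let $(\mathsf x,\mathsf y)$ be standard bivariate normal with correlation $\rho$, and let $\varphi$ be the law of $\mathsf x$. Put $p_L=\varphi([-L,L])$. We take $t/p_L$ as the scale in H 1, so that $S_{ij}=p_Lw_\rho(x_i,x_j)/n$. We embed $\mathbb R^n$ isometrically in $L^2(\varphi)$ as step functions on the $n$ intervals.

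From (1.2),
$$w_\rho(x,y)\le C\exp\Big\{\frac{\rho(x^2+y^2)}{2(1+\rho)}\Big\},\qquad\frac\rho{1+\rho}<\frac12.\tag{D.1}$$
So $w_\rho P\in L^2(\varphi\otimes\varphi)$ for every polynomial $P$. It follows that the matrix $(S_{ij}P(x_i,x_j))$ converges in Hilbert–Schmidt norm to the operator with kernel $w_\rho P$.

Let $\xi(x,y)=(y-\rho x)/\sqrt{1-\rho^2}$ and $\xi_{ij}=\xi(x_i,x_j)$. The variable $\xi=\xi(\mathsf x,\mathsf y)$ is standard normal and independent of $\mathsf x$. If $|\mathsf x|\le L$ and $|\xi|\le L\sqrt{(1-\rho)/(1+\rho)}$, then $|\mathsf y|\le L$. Therefore, uniformly in $i$,
$$\sum_jS_{ij}\begin{pmatrix}1&\xi_{ij}\\\xi_{ij}&\xi_{ij}^2\end{pmatrix}=I_2+o(1).\tag{D.2}$$

**Lemma D.1.** *Each diagonal block of $\Sigma[\mathbf 1]$, extended by the identity on the orthogonal complement of the step functions, converges in operator norm to $\sum_{k\ge2}\nu_k\,h_k\otimes h_k$.*

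*Proof.* The two blocks are equal by symmetry. In row $i$, use $(1,\xi_{ij})_j$ as a basis of $\mathcal U_2$ in (2.3). By (D.2) and the Hilbert–Schmidt convergence, the limiting quadratic form is
$$v\mapsto\mathbb E[v(\mathsf y)^2]-\mathbb E\big[\mathbb E[v(\mathsf y)\mid\mathsf x]^2\big]-\mathbb E\big[\mathbb E[\xi v(\mathsf y)\mid\mathsf x]^2\big].$$
We have $\mathbb E[h_k(\mathsf y)\mid\mathsf x]=\rho^kh_k(\mathsf x)$. Gaussian integration by parts gives $\mathbb E[\xi h_k(\mathsf y)\mid\mathsf x]=\sqrt{k(1-\rho^2)}\,\rho^{k-1}h_{k-1}(\mathsf x)$. So the form is diagonal in the Hermite basis, with entries $\nu_k$, and $\nu_0=\nu_1=0$. □

**Lemma D.2.** *The matrix $\Lambda$ converges in Hilbert–Schmidt norm to $\sum_{k\ge2}k\rho^{k-1}h_k\otimes h_k$.*

*Proof.* Every $D\in\mathcal M$ can be written as $D_{ij}=a_i+a_i'\xi_{ij}+b_j+b_j'\xi_{ji}$. We claim that, for large $L$ and $n$, the coefficients can be chosen with
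$$|a|^2+|a'|^2+|b|^2+|b'|^2\le C\sum_{i,j}S_{ij}D_{ij}^2.\tag{D.3}$$

Regard the sum on the right as a quadratic form in the coefficients, and extend it by the identity to $L^2(\varphi)^4$. By (D.2) and the Hilbert–Schmidt convergence of the cross terms, it converges in operator norm to
$$\mathbb E\big[\{a(\mathsf x)+a'(\mathsf x)\xi(\mathsf x,\mathsf y)+b(\mathsf y)+b'(\mathsf y)\xi(\mathsf y,\mathsf x)\}^2\big].$$
The limiting operator is the identity plus a compact operator. On its kernel, the function $a(x)+a'(x)\xi(x,y)$ is affine in each variable separately, and it determines all four coefficients. The kernel therefore has dimension four, corresponding to $1,x,y,xy$, and the rest of the spectrum is bounded away from zero. The same four functions give null vectors of the finite form. Its other eigenvalues are thus bounded below, which proves (D.3).

Let $P=\partial_\rho\log w_\rho$, a linear combination of $1,x^2,y^2,xy$. The matrix $(P(x_i,x_j))$ belongs to $\mathcal M$. Put $A^0=(S_{ij}P(x_i,x_j))$. By (2.2), $UV^T+\Lambda-A^0=S\circ D$ for some $D\in\mathcal M$. Since $\Lambda$ is orthogonal to $\mathcal M$,
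$$\sum_{i,j}S_{ij}D_{ij}^2=\langle UV^T-A^0,D\rangle.$$
Let $r_i=\sum_j(UV^T-A^0)_{ij}(1,\xi_{ij})\in\mathbb R^2$. Symmetry, the Cauchy–Schwarz inequality and (D.3) give $\sum S_{ij}D_{ij}^2\le C\sum_i|r_i|^2$.

Since $(UV^T)_{ij}=x_ix_j/\sum_lx_l^2$ and $\sum_lx_l=0$,
$$\sum_j(UV^T)_{ij}(1,\xi_{ij})=\big(0,\ x_i/\sqrt{1-\rho^2}\big)=\mathbb E\big[P(\mathsf x,\mathsf y)(1,\xi)\mid\mathsf x=x_i\big].$$
The second equality follows by differentiating $\mathbb E[(1,\mathsf y)\mid\mathsf x]=(1,\rho\mathsf x)$ in $\rho$. Hence, for fixed $L$, the vector $r_i$ is uniformly approximated by $\mathbb E[P\,(1,\xi)1_{|\mathsf y|>L}\mid\mathsf x=x_i]$ as $n\to\infty$. By (D.1) and Jensen's inequality,
$$\limsup_n\|S\circ D\|_F^2\le Ce^{\rho L^2/(1+\rho)}\,\mathbb E\big[P^2(1+\xi^2)1_{|\mathsf y|>L}\big]\le CL^6e^{\rho L^2/(1+\rho)-L^2/2}.$$
This tends to zero as $L\to\infty$. Finally, $A^0$ converges to $\partial_\rho w_\rho=\sum_{k\ge1}k\rho^{k-1}h_k\otimes h_k$, and $UV^T$ converges to $h_1\otimes h_1$. □

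We now evaluate (2.4). All margins of $S$ and $S^0$ are $1+o(1)$. If $\underline g=\min_kg_k$, then
$$\max_k\big(1/g_k+(\breve Sg)_k\big)\ge1/\underline g+(1-o(1))\underline g,\qquad\Sigma[g]\succeq\underline g\,\Sigma[\mathbf 1].$$
So constant vectors $g$ suffice in the limit, and the same holds for $S^0$. Thus $\omega(S^0)\to2$, and the two lemmas give
$$\psi(c\Lambda)\to\min_{g>0}\max\Big\{g+1/g,\ \sup_{k\ge2}(ck\rho^{k-1}+g\nu_k)\Big\}.\tag{D.4}$$

If $\rho>1/2$, the limit of $\|\Lambda\|$ is at least $2\rho>1$. Assertions (i) and (ii) then follow from Theorem 3.1(ii)–(iii) and Proposition 1.

If $\rho<1/2$, then $\|\Lambda\|\to2\rho<1$. So $c_\star(\Lambda)$ converges to the smallest $c$ for which the limit in (D.4) is at most $c$. Writing $g=\gamma c$, this condition asks for some $\gamma\in(0,1/2]$ with
$$c^2\gamma(1-\gamma)\ge1,\qquad k\rho^{k-1}+\gamma\nu_k\le1\quad\text{for all }k\ge2.\tag{D.5}$$
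Since $\nu_2=(1-\rho^2)^2$, the constraint for $k=2$ is $\gamma\le\gamma_\rho$.

This constraint implies the others, whose left sides are at most $3\rho^2+\gamma$. For $\rho\le0.4$, that quantity is at most $0.98$. For $0.4\le\rho\le0.5$, it is at most $3\rho^2+\frac{16}9(1-2\rho)$, a convex function that is below one at both endpoints. Therefore $c_\star(\Lambda)\to2a_\star(\rho)$, and (i) follows from Theorem 3.1(i) and Proposition 1.

For (iii), the stated value of $\gamma$ satisfies $(2a)^2\gamma(1-\gamma)=1$ and $\gamma<1/2$. So $\mathcal G$ is finite, and it contains 2 because $a<a_\star(\rho)$. Take
$$\Lambda'=\Lambda-\sum_{k\in\mathcal G}k\rho^{k-1}\mathbf h_k\mathbf h_k^T.$$
The limit of $\|\Lambda'\|$ is below one. For $\Lambda'$ and $c=2a$, all the constraints corresponding to (D.5) hold with uniform slack once $\gamma$ is slightly increased. So the limit of $c_\star(\Lambda')$ is below $2a$.

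Write $\hat\Theta^{\rm sp}_\lambda=\sum_l\hat\sigma_l\hat u_l\hat v_l^T$, which is nonzero by (i). Theorem 3.2 gives
$$\sum_l\hat\sigma_l\sum_{k\in\mathcal G}k\rho^{k-1}\langle\hat u_l,\mathbf h_k\rangle\langle\hat v_l,\mathbf h_k\rangle\ge\delta_1\sum_l\hat\sigma_l,$$
and some pair $(l,k)$ has the required property. Finally, if $3\rho^2+\gamma<1$, then $k\rho^{k-1}\le3\rho^2$ for all $k\ge3$, so $\mathcal G=\{2\}$. □

## E Proof of Theorem 5.2

Fix $0<h<1$. The constants below are independent of $\theta$ and of $n$, provided $n$ is large. We first show that every $D\in\mathcal M$ satisfies
$$\|D\|_F^2\le C_h\sum_{|p_i-q_j|\le h/2}D_{ij}^2.\tag{E.1}$$

Partition $[0,1]^K$ into a grid of cubes so small that the union of two adjacent cubes has diameter at most $h/2$. For cubes $I,J$, let $D_{IJ}$ be the block of $D$ with $p_i\in I$ and $q_j\in J$. Let $\mathbf p_I$ and $\mathbf q_J$ be the matrices with rows $(1,p_i)$ and $(1,q_j)$ in these cubes. By the assumption on the limiting laws, all their singular values are of order $\sqrt n$.

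For other cubes $I',J'$, the matrices $T=\mathbf p_I\mathbf p_{I'}^\dagger$ and $T'=\mathbf q_J\mathbf q_{J'}^\dagger$ are therefore bounded, where $\dagger$ denotes the pseudoinverse. Since $D_{ij}=a_i^T(1,q_j)+b_j^T(1,p_i)$ for some vectors $a_i,b_j$,
$$D_{IJ}=TD_{I'J}+D_{IJ'}T'^T-TD_{I'J'}T'^T.$$
If $I$ and $J$ are neither equal nor adjacent, take for $I',J'$ their neighbours on a shortest grid path between them. The three blocks on the right then involve closer pairs of cubes. Induction on the grid distance proves (E.1).

Now let $D=\mathcal L(UV^T)$ and $A=W\circ D=UV^T+\Lambda$. By (E.1) and (5.2),
$$\langle D,W\circ D\rangle=\langle D,UV^T\rangle\le\sqrt K\|D\|_F\le C_he^{\theta h^2/16}\langle D,W\circ D\rangle^{1/2}.$$
It follows that
$$\sum_{|p_i-q_j|>h}A_{ij}^2\le Ce^{-\theta h^2/2}\langle D,W\circ D\rangle\le C_he^{-3\theta h^2/8}.\tag{E.2}$$
The matrix $(|p_i-q_j|^2)$ belongs to $\mathcal M$, and its interaction is $-2\bar\Theta/\theta$. Since $\mathcal PA=UV^T$,
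$$\Big|\sum_{i,j}A_{ij}|p_i-q_j|^2\Big|=2\|\bar\Theta\|_*/\theta\ge n/C.\tag{E.3}$$

Choose a smooth compactly supported function $\chi$ with $\chi(z)=|z|^2$ for $|z|\le1$. By Fourier inversion, the matrix $(h^2\chi((p_i-q_j)/h))$ is an integral of rank-one matrices and has nuclear norm at most $Ch^2n$. It agrees with $(|p_i-q_j|^2)$ where $|p_i-q_j|\le h$, and their difference is bounded elsewhere. Splitting the sum in (E.3) accordingly and using (E.2), we obtain
$$1/C\le Ch^2\|A\|+C_he^{-3\theta h^2/16}.$$
Let $n\to\infty$, then $\theta\to\infty$, and finally $h\to0$. Since $\|\Lambda\|\ge\|A\|-1$, this proves the first assertion. For fixed $\theta$, H 2 holds because the points are bounded and their limiting covariance matrices are nonsingular. The second assertion then follows from Theorem 3.1(ii)–(iii). □
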